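# THE MULTIPLICITY OF THE ZERO IN THE EXTERIOR POINT METHOD OF CENTRES FOR STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For regular finite dimensional convex programs, the augmented cost of the exterior point method of centres has a double zero at the optimal value. We ask what the multiplicity is in optimal control. The problems treated are smooth, linear-quadratic and free-ended, with one scalar state constraint of order $q$ which is inactive at both ends and is penalized in the mean square. No assumption is made on the number of junctions.

If $q=2$ or $q$ is odd, the multiplicity is always $2$, $9/4$, $7/3$ or $5/2$, and the contact with the constraint determines which. In the three fractional cases the tangent method converges linearly, with ratio $1/9$, $1/7$ or $1/5$. For every even $q\ge4$, infinitely many multiplicities occur. Outside one exceptional configuration, confined to these even orders, a modified iteration identifies the multiplicity and converges R-superlinearly.

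## 1. INTRODUCTION

The exterior point method of centres finds the optimal value $\bar v$ of a constrained problem as the first zero of a function $Q(t)$. Each value of $Q$ costs one unconstrained minimization. Rules for adjusting $t$ are due to Morrison [2], to Kowalik, Osborne and Ryan [3] (the tangent method), and to Staha [4]. Their rates were studied by Lootsma [5]. Aravkin et al. [6] prove superlinear convergence for level-set methods in general when the root is non-degenerate.

Zmood [1] traced these rates to the fact that $Q$ has a double zero under the Jacobian uniqueness condition, and deduced that the tangent method is quadratically convergent. His purpose was to compute constrained optimal controls for flight directors, but his analysis allows only finitely many constraints. He also discussed the iteration appropriate to a zero of arbitrary multiplicity. This suggests the question: which multiplicities occur for the control problems themselves?

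The question is tied to the error of the quadratic penalty method, whose value function was studied by Hintermüller and Kunisch [7]. The closest results known to us are those of Hintermüller, Schiela and Wollner [8]. They bound the error for state constrained problems in terms of the dimension and the regularity of the state, and find numerically that the bounds are attained at isolated active points. Their balance between the height and width of the violation gives the exponent $2/3$ in one dimension for a twice differentiable state. We use the same balance in Lemma 3.1.

For the class defined in Section 2 we obtain asymptotic equalities for each individual problem, outside the exceptional configuration. We do not assume finitely many junctions, which matters because touch points can accumulate when $q=3$ (Robbins [9]). The results are tabulated below. Here $p$ is the contact index of Definition 2.1 and $i$ counts iterations.

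| $p$ | Order $q$ | Multiplicity | Morrison | Staha ratio | Tangent method |
|---|---|---|---|---|---|
| $\infty$ | any | $2$ | linear | $1/2$ | order at least $1+1/(2q)$ |
| $2$ | $q\ge2$ | $5/2$ | error $\asymp i^{-4}$ | $3/5$ | ratio $1/5$ |
| $3$ | $q=2$ | $7/3$ | error $\asymp i^{-6}$ | $4/7$ | ratio $1/7$ |
| $4$ | $q\ge3$ | $9/4$ | error $\asymp i^{-8}$ | $5/9$ | ratio $1/9$ |

Several ingredients are classical. The parity argument of Lemma 2.3 goes back to Jacobson, Lele and Speyer [10]. The regularity in Lemma 3.3 has first order precedents in Hager [11] and in Brézis and Kinderlehrer [12]. Lemma 3.2 uses the compactness and recovery scheme of $\Gamma$-convergence, with a cut-off argument familiar from spectral synthesis [13].

## 2. PROBLEM DEFINITION AND PRELIMINARY RESULTS

Time is denoted by $s$, the $L^2(0,T)$ norm by $\|\cdot\|$, and $\max(0,f)$ by $f_+$. The letter $C$ denotes constants which may depend on the problem. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ lies between positive constants.

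**PROBLEM OC.** Over vector controls $x\in L^2(0,T)$, minimize

$$f_0(x)=\int_0^T\left(\tfrac12\xi^TW\xi+a^T\xi+\tfrac12x^TRx\right)ds+\tfrac12\xi(T)^TW_T\xi(T)+a_T^T\xi(T),$$

where $\dot\xi=A\xi+Bx$ and $\xi(0)=\xi_0$, subject to the scalar constraint

$$g(x)(s)=c(s)\xi(s)-b(s)\le0,\qquad 0\le s\le T.$$

All coefficients are $C^\infty$ on $[0,T]$. The matrices $W,W_T$ are positive semidefinite, $R$ is positive definite, and $c(0)\xi_0<b(0)$.

Put $c_0=c$ and $c_{j+1}=\dot c_j+c_jA$. We assume that the constraint has *order* $q\ge1$. This means that $c_jB\equiv0$ for $j\le q-2$ and that $d=c_{q-1}B$ vanishes nowhere. Put $\beta=dR^{-1}d^T>0$.

A control variation $\omega$ produces a state variation $\zeta$ with $\zeta(0)=0$, and changes $g$ by $z=K\omega=c\zeta$. This function belongs to

$$H=\{z\in H^q(0,T): z^{(j)}(0)=0,\ j<q\},$$

and $z^{(q)}=c_q\zeta+d\omega$. Define

$$\mathcal A(\omega)=\int_0^T(\zeta^TW\zeta+\omega^TR\omega)\,ds+\zeta(T)^TW_T\zeta(T),\qquad \|z\|_*^2=\min_{K\omega=z}\mathcal A(\omega).$$

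**LEMMA 2.1.** The map $K$ is onto $H$, and $\|z\|_*$ is a Hilbert norm equivalent to $\|z^{(q)}\|$. For every measurable $E\subset[0,T]$:

(a) $\|\beta^{-1/2}z^{(q)}\|_{L^2(E)}\le(1+C|E|^{1/2})\|z\|_*$;

(b) $\|z\|_*\le(1+C|E|^{1/2})\|\beta^{-1/2}z^{(q)}\|$ if $z^{(q)}=0$ outside $E$.

*Proof.* Part (a) follows from $(d\omega)^2\le\beta\,\omega^TR\omega$ and $\sup|\zeta|\le C\mathcal A(\omega)^{1/2}$.

For (b), use the feedback $\omega=\beta^{-1}R^{-1}d^T(z^{(q)}-c_q\zeta)$. It gives $K\omega=z$ and $\omega^TR\omega=\beta^{-1}(z^{(q)}-c_q\zeta)^2$. By Gronwall's inequality, $\sup|\zeta|\le C|E|^{1/2}\|z^{(q)}\|$, and (b) follows. Taking $E=[0,T]$ gives the remaining assertions. ∎

Adding $-Ns^q\in H$ to $g$, with $N$ large, shows that Slater's condition holds. Let $\bar x$ be the unique solution, $\bar v=f_0(\bar x)$ its cost, and $y=-g(\bar x)\ge0$ its slack.

By the Lagrange multiplier theorem [14, §8.3], there is a finite non-negative measure $\mu$ such that $\bar x$ minimizes $f_0+\int g\,d\mu$ and $y=0$ on $Z=\operatorname{supp}\mu$. **We assume throughout that $y(T)>0$ and $\mu\ne0$.** The zeros of $y$ then form a compact subset of $(0,T)$, and $\mu$ is unique because $K$ is onto.

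Let $Z'$ be the set of accumulation points of $Z$. Every isolated point of $Z$ is an atom of $\mu$.

**LEMMA 2.2.** In the sense of distributions,

$$y^{(2q)}=(-1)^q\beta\mu+h,\tag{2.1}$$

where $h$ is bounded. If $\mu$ has a bounded density, $h$ is Lipschitz. In particular $y\in C^{2q-2}$, and $F=y^{(2q-1)}$ has bounded variation, with jump $(-1)^q\beta(s)\mu(\{s\})$ at $s$.

*Proof.* Put $\eta_1(s)=\mu((s,T])$ and $\eta_{j+1}(s)=\int_s^T\eta_j$. For $z\in H$ we have $\int z\,d\mu=\int z^{(q)}\eta_q\,ds$. Hence $\bar x$ is the unconstrained minimizer of $f_0+\int\eta_q(c_q\xi+dx)\,ds$. With an adjoint variable $\pi$,

$$-\dot\pi=A^T\pi+W\bar\xi+a+c_q^T\eta_q,\qquad R\bar x=-B^T\pi-d^T\eta_q.$$

Thus the derivative of $(\bar\xi,\pi)$ is an affine combination of $\bar\xi,\pi,\eta_q$ with smooth coefficients. Also $y^{(q)}-\beta\eta_q$ is such a combination of $\bar\xi,\pi$. Differentiating $q$ more times gives (2.1), with $h$ such a combination of $\bar\xi,\pi,\eta_1,\dots,\eta_q$. ∎

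**LEMMA 2.3.** Suppose $y^{(j)}(s_0)=0$ for $0\le j\le2q-2$. This holds at every point of $Z'$, and at every point of $Z$ if $q=1$. If $q$ is odd, $s_0$ is not an atom. If $s_0$ is not an atom, $F(s_0)=0$.

*Proof.* A first non-vanishing derivative would make $s_0$ an isolated zero of $y$, which proves the assertion about $Z'$. Since $y\ge0$, Taylor's formula gives $F(s_0-)\le0\le F(s_0+)$. Compare this with the jump in Lemma 2.2. ∎

**DEFINITION 2.1.** The *contact index* $p$ is

- $\infty$ if $\mu$ has no atom;
- $2$ if $q\ge2$ and $y''>0$ at some point of $Z$;
- $3$ if $q=2$, $y''=0$ on $Z$, and $\mu$ has an atom;
- $4$ if $q\ge3$, $y''=0$ on $Z$, and $Z$ has an isolated point.

These cases are disjoint. By Lemma 2.3 the only other possibility is that $q\ge4$ is even, $Z$ has no isolated point, and $\mu$ has an atom. We call such a problem *exceptional*.

The augmented cost of [1], with the sum over constraints replaced by an integral, is

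$$Q_t(x)=(f_0(x)-t)_+^2+\|g(x)_+\|^2.$$

Let $x(t)$ minimize it and put $Q(t)=Q_t(x(t))$. Then $Q(t)=0$ for $t\ge\bar v$. For $t<\bar v$, write

$$e=\bar v-t,\qquad \tau(t)=\frac{Q(t)}{f_0(x(t))-t}.$$

We say that the zero has *multiplicity* $m$ if $Q(t)\asymp e^m$ as $e\downarrow0$. We shall study it through the penalty error

$$P(r)=\bar v-\min_x\left\{f_0(x)+\frac1{2r}\|g(x)_+\|^2\right\},\qquad r>0.$$

**LEMMA 2.4.** We have $P(r)=\max_{z\in H}J_r(z)$, where

$$J_r(z)=\int z\,d\mu-\tfrac12\|z\|_*^2-\frac1{2r}\|(z-y)_+\|^2.\tag{2.2}$$

The function $P$ is non-negative, concave and $C^1$, with $P'\ge0$ and $P(0+)=0$. The relation $r=f_0(x(t))-t$ is a decreasing bijection from $t<\bar v$ to $r>0$, under which

$$e=r+P+rP',\qquad Q=r^2(1+2P'),\qquad e-\tau=P-rP'.\tag{2.3}$$

*Proof.* Formula (2.2) follows from $f_0(\bar x+\omega)=\bar v+\tfrac12\mathcal A(\omega)-\int K\omega\,d\mu$. Taking $z=0$ gives $P\ge0$. As $r\to0$ the maximizers are bounded in $H$, and their uniform limits satisfy $z\le y$, hence $z\le0$ on $Z$. Therefore $P(0+)=0$.

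The penalized cost is jointly convex in $(x,r)$, so $P$ is concave. Let $x_r$ be the minimizer and put $V=\|g(x_r)_+\|^2$. The smooth function $r'\mapsto\bar v-f_0(x_r)-V/(2r')$ touches $P$ from below at $r$. Hence $P$ is differentiable, and

$$P'=V/(2r^2),\qquad f_0(x_r)=\bar v-P-rP'.$$

Comparing the minimality inequalities for two values of $r$ shows that $f_0(x_r)$ is non-increasing. Also $0\le rP'\le P$. Thus $t=f_0(x_r)-r$ decreases continuously from $\bar v$ to $-\infty$.

For this $t$, the control $x_r$ is a stationary point of the convex function $Q_t$, which is strictly convex where $f_0>t$. Hence $x(t)=x_r$, and (2.3) follows. ∎

## 3. PROPERTIES OF THE AUGMENTED COST NEAR ITS ZERO

Suppose first that $p\in\{2,3,4\}$. List the atoms as $s_1,s_2,\dots$, with masses $\mu_j$. The list may be finite or infinite. Lemma 2.2 and the inequality $y\ge0$ give

$$y(s)\le C\operatorname{dist}(s,Z)^p,\qquad \ell^{-p}y(s_j+\ell\sigma)\to Y_j(\sigma)\ge0\quad(\ell\downarrow0),\tag{3.1}$$

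locally uniformly in $\sigma$. For $p=2,4$ we have $Y_j=k_j\sigma^p$, where $k_j=y^{(p)}(s_j)/p!$. For $p=3$ we have $Y_j=F(s_j\pm)\sigma^3/6$ when $\pm\sigma>0$.

A *cut-off* will mean a smooth function with values in $[0,1]$. We fix a compactly supported cut-off $\chi$ on $\mathbb R$ which equals $1$ near $0$.

**LEMMA 3.1.** Let $p\in\{2,3,4\}$. For a measure $0\le\nu\le\mu$, put $\kappa_\nu(\lambda)=\sup_s\nu([s-\lambda,s+\lambda])$. For small $\lambda>0$ and all $z\in H$,

$$\int z_+\,d\nu\le C\left(\lambda^{p/2}\|z\|_*+\lambda^p+\sqrt{\kappa_\nu(\lambda)/\lambda}\;\|(z-y)_+\|\right),\tag{3.2}$$

with $C$ independent of $\nu$.

*Proof.* Let $M_\lambda z(s)$ be the mean of $z$ over $[s-\lambda,s+\lambda]$. The difference $|z-M_\lambda z|$ is at most $C\lambda^{3/2}\|z''\|$. When $q\ge3$ it is also at most $C\lambda^2\sup|z''|$. So in each case it is at most $C\lambda^{p/2}\|z\|_*$.

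On $Z$, (3.1) gives $M_\lambda z\le M_\lambda(z-y)_++C\lambda^p$. Finally, Fubini's theorem and the Cauchy–Schwarz inequality give

$$\int M_\lambda f\,d\nu\le\|f\|\sqrt{\nu(Z)\kappa_\nu(\lambda)/(2\lambda)}.\qquad∎$$

**LEMMA 3.2.** If $p\in\{2,3,4\}$, then $P(r)\sim\Gamma r^{p/(p+1)}$ as $r\downarrow0$, with $0<\Gamma<\infty$. For $p=2$,

$$\Gamma=\tfrac35\left(\tfrac34\right)^{2/3}\sum_j\mu_j^{5/3}k_j^{1/3}.\tag{3.3}$$

*Proof.* Put $r=\ell^{p+1}$, let $z_\ell$ maximize $J_r$, and define $\Gamma=\limsup_{\ell\to0}\ell^{-p}P(r)$. We extract limiting profiles along a sequence attaining $\Gamma$. From them we build test functions for every small $\ell$, proving that the lower limit is also $\Gamma$.

*Step 1: bounds.* Apply (3.2) with $\nu=\mu$ and $\lambda=\ell$. Since $J_r(z_\ell)\ge0$, Young's inequality gives

$$\|z_\ell\|_*\le C\ell^{p/2},\qquad\|(z_\ell-y)_+\|\le C\ell^{p+1/2},\qquad\int|z_\ell|\,d\mu\le C\ell^p.\tag{3.4}$$

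The last estimate also uses $\int z_\ell\,d\mu\ge0$. Hence $\Gamma<\infty$.

Let $\nu_N$ be $\mu$ with its first $N$ atoms removed. As $\lambda\to0$, $\kappa_{\nu_N}(\lambda)$ tends to the largest remaining mass, or to zero if no atom remains. Apply (3.2) with $\lambda=\varepsilon\ell$, and let $\ell\to0$, $N\to\infty$ and $\varepsilon\to0$ in turn. This gives

$$\lim_{N\to\infty}\limsup_{\ell\to0}\ \ell^{-p}\int(z_\ell)_+\,d\nu_N=0.\tag{3.5}$$

*Step 2: profiles.* Put $w_{j,\ell}(\sigma)=\ell^{-p}z_\ell(s_j+\ell\sigma)$. By (3.4), $w_{j,\ell}(0)$ is bounded for each $j$. For $p=2,3$ we have $\int(w_{j,\ell}'')^2d\sigma\le C\ell^{3-p}$. For $p=4$ the second derivatives are uniformly bounded.

The slope $w_{j,\ell}'(0)$ is bounded too. Otherwise $w_{j,\ell}$ would be arbitrarily large on $[\frac12,1]$ or on $[-1,-\frac12]$, contrary to (3.1) and the second bound in (3.4).

Choose a sequence attaining $\Gamma$ along which

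- $w_{j,\ell}\to w_j$ weakly in $H^2_{\rm loc}(\mathbb R)$ and locally uniformly, for every $j$;
- $\ell^{-p/2}z_\ell\to\phi$ weakly in $H$;
- $\ell^{-p}\|z_\ell\|_*^2\to D$.

Define

$$E_j=\mu_jw_j(0)-\tfrac12\int_{\mathbb R}(w_j-Y_j)_+^2\,d\sigma.$$

For fixed $L$ and $N$, the intervals $|s-s_j|\le L\ell$, $j\le N$, are eventually disjoint. By (3.4), the two terms of $E_j$ are therefore each absolutely summable over $j$. Restrict the penalty in (2.2) to these intervals, let $L$ and then $N$ tend to infinity, and use (3.5). We obtain

$$\Gamma\le\sum_jE_j-\tfrac12D.\tag{3.6}$$

For $p=2,4$ the function $Y_j$ is even. By convexity, replacing $w_j$ by its even part then cannot decrease $E_j$.

*Step 3: $p=2$.* Each $w_j$ is affine, so

$$E_j\le\sup_\delta\left\{\mu_j\delta-\tfrac12\int(\delta-k_j\sigma^2)_+^2\,d\sigma\right\}.$$

If $k_j=0$ the supremum is zero. If $k_j>0$, the integral is $\frac{16}{15}\delta^{5/2}k_j^{-1/2}$ for $\delta\ge0$, and the maximum is attained at $\delta_j=(3\mu_j/4)^{2/3}k_j^{1/3}$. In both cases its value is the $j$th term of (3.3).

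Conversely, take finitely many atoms with $k_j>0$. Choose cut-offs $\chi_j$, equal to $1$ near $s_j$, with disjoint supports in $(0,T)$ on which $y\ge\frac12k_j(s-s_j)^2$. For $z=\ell^2\sum\delta_j\chi_j$ we have $\|z\|_*^2=O(\ell^4)$, and $z\le y$ except within $C\ell$ of these atoms. Thus $\ell^{-2}J_r(z)$ tends to the corresponding partial sum of (3.3). This settles the case $p=2$.

*Step 4: $p=3$.* Here $q=2$. Lemma 2.1(a), applied to the union of the intervals in Step 2, gives $D\ge\sum_j\beta(s_j)^{-1}\int(w_j'')^2$. Hence $\Gamma\le\sum_jI_j(w_j)$, where

$$I_j(w)=\mu_jw(0)-\frac1{2\beta(s_j)}\int(w'')^2-\tfrac12\int(w-Y_j)_+^2.$$

For compactly supported $\tilde w_1,\dots,\tilde w_N\in H^2(\mathbb R)$, test (2.2) with $z=\ell^3\sum_j\tilde w_j((s-s_j)/\ell)$. Lemma 2.1(b) and (3.1) give

$$\liminf\ell^{-3}P(r)\ge\sum_{j\le N}I_j(\tilde w_j).\tag{3.7}$$

Take $\tilde w_j=\chi(\sigma/L)w_j$. Since $w_j''\in L^2(\mathbb R)$, we have $w_j'=o(|\sigma|^{1/2})$ and $w_j=o(|\sigma|^{3/2})$. Therefore $\tilde w_j''\to w_j''$ in $L^2$ as $L\to\infty$. Also $(\tilde w_j-Y_j)_+\le(w_j-Y_j)_+$, because $Y_j\ge0$.

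Letting $L$ and then $N$ tend to infinity shows that the lower limit is at least $\Gamma$. It is positive, by (3.7) with $N=1$ and $\tilde w_1$ a small positive multiple of $\chi$.

*Step 5: $p=4$.* Here $q\ge3$, so $\ell^{-2}z_\ell\to\phi$ in $C^2$, and $D\ge\|\phi\|_*^2$. The even part of $w_j$ is $\delta_j+\frac12\gamma_j\sigma^2$, where $\delta_j=w_j(0)$ and $\gamma_j=\phi''(s_j)$. Define the concave functions

$$G_j(\delta,\gamma)=\mu_j\delta-\tfrac12\int\left(\delta+\tfrac12\gamma\sigma^2-k_j\sigma^4\right)_+^2d\sigma.$$

Then $E_j\le G_j(\delta_j,\gamma_j)\le\mu_j\delta_j$, so these values are absolutely summable. Their finiteness implies $\gamma_j\le0$ whenever $k_j=0$.

The limit $\phi$ has three further properties.

1. It vanishes on $Z$, by the last bound in (3.4). Hence its derivatives of order less than $q$ vanish on $Z'$.
2. Its derivative vanishes at each atom, because $w_{j,\ell}'(0)$ is bounded.
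3. It is non-positive at each zero of $y$. Otherwise $z_\ell-y\ge C^{-1}\ell^2$ on an interval of length $C^{-1}\ell$, contrary to (3.4).

At an atom in $Z'$ we have $k_j=\gamma_j=0$. Finiteness then forces $\delta_j\le0$ and $G_j(\delta_j,\gamma_j)\le0$. Thus

$$\Gamma\le\sum_{s_j\notin Z'}G_j(\delta_j,\gamma_j)-\tfrac12\|\phi\|_*^2.\tag{3.8}$$

Choose cut-offs $\theta_n$ which vanish within $1/n$ of $Z'$, equal $1$ beyond distance $3/n$, and satisfy $|\theta_n^{(i)}|\le Cn^i$ for $i\le q$. If $Z'$ is empty, take $\theta_n=1$. For $i<q$, Taylor's formula at the nearest point of $Z'$ gives

$$n^{2(q-i)}\int_{\operatorname{dist}(s,Z')\le3/n}|\phi^{(i)}|^2\le C\int_{\operatorname{dist}(s,Z')\le6/n}|\phi^{(q)}|^2.$$

The right side tends to zero, since $\phi^{(q)}=0$ almost everywhere on $Z'$. Hence $\theta_n\phi\to\phi$ in $H$.

Fix $n$. The set $Z_n=Z\cap\operatorname{supp}\theta_n$ is finite and consists of isolated points of $Z$. Let $\Psi$ be the product of $\prod_{s_j\in Z_n}(s-s_j)^2$ with a cut-off supported in $(0,T)$. Choose that cut-off to equal $1$ near the zeros of $y$ in $\operatorname{supp}\theta_n$ and to vanish on $Z\setminus Z_n$. For $\varepsilon>0$ put

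$$\tilde\phi=\theta_n\phi-\varepsilon\Psi,\qquad\tilde\delta_j=\theta_n(s_j)\delta_j,\qquad z=\ell^2\tilde\phi+\ell^4\sum_{s_j\in Z_n}\tilde\delta_j\chi_j.$$

Here $\chi_j$ is a cut-off equal to $1$ near $s_j$. It is supported in a small open interval $U_j$ which meets $Z$ only at $s_j$.

At $s_j\in Z_n$ both $\tilde\phi$ and $\tilde\phi'$ vanish, and $\tilde\gamma_j=\tilde\phi''(s_j)<\theta_n(s_j)\gamma_j$. So either $k_j>0$ or $\tilde\gamma_j<0$. In both cases, if $U_j$ is small enough, $z\le y$ on $U_j$ except where $|s-s_j|\le C\ell$.

By property 3, every zero of $y$ outside $Z_n$ has a neighbourhood on which $\tilde\phi\le0$. By compactness, $z\le y$ outside the $U_j$ for small $\ell$. Since $\tilde\phi=0$ on $Z$, it follows that

$$\ell^{-4}J_r(z)\to\sum_{s_j\in Z_n}G_j(\tilde\delta_j,\tilde\gamma_j)-\tfrac12\|\tilde\phi\|_*^2.$$

Each $G_j$ is concave, is non-increasing in $\gamma$, and vanishes at the origin. Hence $G_j(\tilde\delta_j,\tilde\gamma_j)\ge\theta_n(s_j)G_j(\delta_j,\gamma_j)$. Let $\varepsilon\to0$ and then $n\to\infty$. Dominated convergence and (3.8) give $\liminf\ell^{-4}P(r)\ge\Gamma$.

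Finally, at an isolated point $s_j$ of $Z$, take $z=\varepsilon\ell^2\chi_j(s)\,(\ell^2-(s-s_j)^2)$. Then $J_r(z)\ge(\varepsilon\mu_j-C\varepsilon^2)\ell^4$, so $\Gamma>0$. ∎

**LEMMA 3.3.** If $p=\infty$, then $\mu$ has a density $\rho$ of bounded variation. For small $r$, the convex function $\Delta(r)=\frac r2\|\rho\|^2-P(r)$ satisfies

$$0\le\Delta(r)\le Cr^{1+1/(2q)}.$$

If $y^{(2q)}$ has a jump, then $\Delta(r)\asymp r^{1+1/(2q)}$.

*Proof.* Now $Z=Z'$. The function $F$ is continuous, vanishes on $Z$ by Lemma 2.3, and has bounded derivative $h$ off $Z$. It is therefore Lipschitz, with $F'=0$ almost everywhere on $Z$. By (2.1), $\mu$ has density

$$\rho=(-1)^{q+1}\beta^{-1}h\,1_Z.$$

Lemma 2.2 then shows that $h$ is Lipschitz.

On each gap between points of $Z$, the integral of $h$ is zero. Hence $h$ vanishes somewhere in the gap, and its values at the ends are at most $C$ times the length of the gap. Remove the gaps one at a time from the convex hull of $Z$. The resulting approximations to $\rho$ have uniformly bounded variation, so $\rho$ has bounded variation. By (2.1), its jumps are at those of $y^{(2q)}$.

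For non-negative $u\in L^2$ we have $\frac1{2r}\|(z-y)_+\|^2\ge\int u(z-y)-\frac r2\|u\|^2$. Thus

$$J_r(z)\le\int z(\rho-u)+\int uy+\frac r2\|u\|^2-\tfrac12\|z\|_*^2.\tag{3.9}$$

Taking $u=\rho$ gives $\Delta\ge0$.

Let $\rho_\ell\ge0$ be a mollification of $\rho$ at scale $\ell=r^{1/(2q)}$. Bounded variation gives $\|\rho-\rho_\ell\|^2\le C\ell$ and $\|\rho_\ell^{(q)}\|^2\le C\ell^{1-2q}$. Therefore

$$J_r(r\rho_\ell)\ge\frac r2\|\rho\|^2-\frac r2\|\rho-\rho_\ell\|^2-Cr^2\ell^{1-2q}\ge\frac r2\|\rho\|^2-Cr\ell,$$

which is the upper bound.

Suppose that $\rho(s_0+)-\rho(s_0-)=\delta>0$; a downward jump is treated by reflection. Choose $\Psi\in C_c^\infty(\mathbb R)$ which is non-negative on $\sigma<0$, has integral $1$ there, and has vanishing moments of orders $0,\dots,q-1$ over $\mathbb R$. Put $\Psi_\lambda(s)=\Psi((s-s_0)/\lambda)$.

For small $\varepsilon$ and $\lambda$, the function $u=\rho+\varepsilon\Psi_\lambda$ is non-negative. Since $y\le C|s-s_0|^{2q}$ and $\Psi$ is the $q$th derivative of a test function,

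$$\int\rho\Psi_\lambda=-(\delta+o(1))\lambda,\qquad\int y|\Psi_\lambda|\le C\lambda^{2q+1},\qquad\left|\int z\Psi_\lambda\right|\le C\lambda^{q+1/2}\|z\|_*.$$

Thus (3.9) gives

$$\Delta(r)\ge r\lambda\left(\varepsilon\delta-C\varepsilon^2-o(1)\right)-C\lambda^{2q+1}.$$

Fix $\varepsilon$ small, and take $\lambda^{2q}$ to be a small multiple of $r$. ∎

**THEOREM 3.1.** Suppose that Problem OC is not exceptional, and put $m=2+1/p$, with $1/\infty=0$. There is a constant $\Lambda>0$ such that, as $t\uparrow\bar v$,

$$Q(t)\sim\Lambda e^m,\qquad\tau(t)\sim\frac2m\,e.\tag{3.10}$$

For $p=\infty$, $\Lambda=(1+\|\rho\|^2)^{-1}$. For finite $p$, $\Lambda=2\alpha\Gamma[(1+\alpha)\Gamma]^{-m}$, where $\alpha=p/(p+1)$.

*Proof.* Let $p$ be finite. By concavity, $P'(r)$ lies between the difference quotients over $[r,\kappa r]$ and $[r/\kappa,r]$, for any $\kappa>1$. Lemma 3.2, followed by $\kappa\downarrow1$, gives $rP'\sim\alpha\Gamma r^\alpha$. Then (2.3) yields

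$$e\sim(1+\alpha)\Gamma r^\alpha,\qquad Q\sim2\alpha\Gamma r^{1+\alpha},\qquad\tau\sim2\alpha\Gamma r^\alpha.$$

Since $(1+\alpha)/\alpha=m$, this proves (3.10).

For $p=\infty$ we have $0\le\Delta'(r)\le\Delta(2r)/r\to0$. Hence $P'\to\frac12\|\rho\|^2$, and (2.3) again gives the result. ∎

**THEOREM 3.2.** The multiplicities which occur for constraints of order $q$ are exactly

$$\{2\}\ \text{ for }q=1,\qquad\{2,\tfrac73,\tfrac52\}\ \text{ for }q=2,\qquad\{2,\tfrac94,\tfrac52\}\ \text{ for odd }q\ge3.$$

For each even $q\ge4$ they include $2$, $\frac94$, $\frac52$ and the infinitely many numbers

$$2+\frac1{p_n},\qquad p_n=4+\frac{4q-10}{n+3},\qquad n=0,1,2,\dots$$

*Proof.* Theorem 3.1 excludes all other values when $q=2$ or $q$ is odd. It remains to construct examples.

Take the chain of integrators $\xi_1^{(q)}=x$ with zero initial state, cost $\frac12\int x^2$, and constraint $\xi_1\le b$. Prescribe a measure $\mu$ and a function $y\ge0$ which vanishes on $\operatorname{supp}\mu$ and is positive at $0$ and $T$. Suppose $y^{(2q)}-(-1)^q\mu$ is smooth. Put $\bar x=-\eta_q$, in the notation of Lemma 2.2, and $b=\bar\xi_1+y$. Then $b$ is smooth, and $\bar x$ is optimal with slack $y$ and multiplier $\mu$. It suffices to specify $y$ near $Z$ and to extend it smoothly and positively.

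Index $\infty$ is obtained from a smooth $y$ vanishing on an interval and a smooth density supported there. For a unit atom at $s_0$, take

$$y=k(s-s_0)^p+\frac{(-1)^q|s-s_0|^{2q-1}}{2(2q-1)!}.$$

With $k=1$ this gives index $2$ for $q\ge2$, and index $4$ for $q\ge3$. With $k=0$ and $q=2$ it gives index $3$.

Now let $q\ge4$ be even and $Z=[s_1,s_2]\subset(0,T)$. Put $\rho=(s-s_1)^n(s_2-s)^n$. Let $\mu$ have density $\rho$ on $Z$ and unit atoms at both ends. Near $Z$, solve $y^{(2q)}=\mu-\rho$ with $y=0$ on $Z$. Just outside $Z$ this gives $y\sim\operatorname{dist}(s,Z)^{2q-1}/(2q-1)!$, which is positive.

Write $p=p_n$, and note that $p\le2q-1$. Put $r=\ell^{p+1}$ and $L=\kappa\ell^{2/(n+3)}$, with $\kappa$ fixed. Then

$$\ell=o(L),\qquad L^{n+3}=\kappa^{n+3}\ell^2,\qquad\ell^4L^{2q-5}\asymp\ell^p.$$

For a lower bound on $P$, take $\kappa$ small and

$$z=\varepsilon\ell^p\chi\!\left(\frac{s-s_1}L\right)\left(1-\frac{(s-s_1)^2}{\ell^2}\right).$$

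Then $\int z\,d\mu\ge\varepsilon\ell^p(1-C\kappa^{n+3})\ge\frac12\varepsilon\ell^p$. Both $\|z\|_*^2$ and $\|z_+\|^2/r$ are at most $C_\kappa\varepsilon^2\ell^p$. Fixing $\varepsilon$ small gives $P(r)\ge C^{-1}\ell^p$.

For an upper bound, take $\kappa$ large and any $z\in H$. Taylor's formula and the equivalence of norms on polynomials of degree less than $q$ give, for $j=1,2$,

$$\sup_{|s-s_j|\le L}|z''|\le C\left(L^{-n-3}\int_Z|z|\rho+L^{q-5/2}\|z\|_*\right).$$

Compare $z(s_j)$ with $M_\ell z(s_j)$ as in Lemma 3.1. If $\kappa$ is large enough, we obtain

$$z(s_1)+z(s_2)\le\int_Z|z|\rho+C_\kappa\left(\ell^{p/2}\|z\|_*+\ell^p+\ell^{-1/2}\|(z-y)_+\|\right).$$

Add $\int_Zz\rho$ to both sides. Since $y=0$ on $Z$, we have $\int_Z(z+|z|)\rho\le C\|(z-y)_+\|$. Young's inequality now gives $J_r(z)\le C\ell^p$.

Thus $P(r)\asymp r^{p/(p+1)}$. A difference quotient over $[r,Nr]$, with $N$ large, gives $rP'\asymp P$. By (2.3), $Q\asymp e^{2+1/p}$. ∎

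## 4. CONVERGENCE BEHAVIOUR OF THE ITERATION ALGORITHMS

In this section the problem is not exceptional and every minimization is exact. The Morrison, Staha and tangent methods increase $t$ by $\sqrt Q$, $\tau/2$ and $\tau$ respectively.

By (2.3), $r\le\sqrt Q\le\tau\le e$. Hence each method, started below $\bar v$, increases to $\bar v$ without passing it. We write $e_i=\bar v-t_i$. Statements about rates refer to sequences which do not terminate.

### 4.1 The Morrison and Staha Algorithms

**THEOREM 4.1.** For finite $p$, Morrison's method satisfies

$$e_i\sim\left(\frac{2p}{i\sqrt\Lambda}\right)^{2p},$$

and Staha's method satisfies $e_{i+1}/e_i\to(p+1)/(2p+1)$. For $p=\infty$ the ratios $e_{i+1}/e_i$ of the two methods tend to $1-\sqrt\Lambda$ and $1/2$ respectively.

*Proof.* For Morrison's method with finite $p$, (3.10) gives

$$e_{i+1}^{-1/(2p)}-e_i^{-1/(2p)}\to\frac{\sqrt\Lambda}{2p}.$$

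Summation gives the first assertion. The others are immediate from (3.10). ∎

### 4.2 The Tangent Method

**THEOREM 4.2.** For finite $p$, the tangent method satisfies

$$e_{i+1}/e_i\to\frac1{2p+1}.$$

For $p=\infty$ it satisfies $e_{i+1}\le Ce_i^{1+1/(2q)}$. If in addition $y^{(2q)}$ has a jump, then $e_{i+1}\asymp e_i^{1+1/(2q)}$.

*Proof.* For finite $p$, the limit is $1-2/m$ by (3.10).

For $p=\infty$ we have $e\asymp r$, and (2.3) gives $e-\tau=r\Delta'-\Delta$. For $0<\kappa<1$, convexity of $\Delta$ gives

$$\kappa\Delta(r)-\Delta(\kappa r)\le r\Delta'(r)-\Delta(r)\le\Delta(2r).$$

Apply Lemma 3.3, taking $\kappa$ small for the lower bound. ∎

In particular, for a first order constraint the order of convergence is exactly $3/2$ whenever $\ddot y$ jumps at a junction.

### 4.3 A Method Which Identifies the Multiplicity

Schröder's correction for a zero of multiplicity $m$, discussed in [1] and [15], is the step $m\tau/2$. By (3.10) it leaves an error $o(e)$, but nothing prevents it from passing $\bar v$. The following algorithm finds $m$ by rounding and shortens the step by an adjustable margin. It uses at most two minimizations per iteration.

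**Algorithm C**

*Step 0.* Choose $t_0<\bar v$. Set $i=0$, $m_0=2$ and $\theta_0=1/4$.

*Step 1.* Evaluate $Q$ at $t'=t_i+\max(1,\ m_i/2-\theta_i)\,\tau(t_i)$.

*Step 2.* If $Q(t')>0$, accept the trial: set $t_{i+1}=t'$ and $\theta_{i+1}=\theta_i/2$. Otherwise set $t_{i+1}=t_i+\tau(t_i)$ and $\theta_{i+1}=2\theta_i$, and stop if $Q(t_{i+1})=0$.

*Step 3.* Let $m_{i+1}$ be a member of $\{2,\frac94,\frac73,\frac52\}$ nearest to

$$\frac{\log[Q(t_{i+1})/Q(t_i)]}{\log[\tau(t_{i+1})/\tau(t_i)]},$$

taking $2$ if the quotient is undefined. Increase $i$ and return to Step 1.

**THEOREM 4.3.** Either Algorithm C stops at $\bar v$, or $m_i=m$ for all large $i$ and $e_i^{1/i}\to0$.

*Proof.* The iterates never exceed $\bar v$, so stopping means that $t_{i+1}=\bar v$. Suppose the algorithm does not stop.

Every step is at least a tangent step, so $e_i\to0$ and $\limsup e_{i+1}/e_i\le1/5$. By (3.10), the quotient in Step 3 tends to $m$. Hence $m_i=m$ for large $i$.

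Put $\varepsilon_i=|e_i/\tau(t_i)-m/2|$, which tends to zero. For large $i$, rejection implies $\theta_i\le\varepsilon_i$. Therefore $\theta_{i+1}\le\max(\theta_i/2,\ 2\varepsilon_i)$, and $\theta_i\to0$. The halving and doubling rule then shows that rejections can outnumber acceptances only by a constant.

At an accepted step with $i$ large, $e_{i+1}/e_i\le\varepsilon_i+\theta_i\to0$. At a rejected step the error does not increase. Hence $e_i^{1/i}\to0$. ∎

## 5. CONCLUDING REMARKS

For the control problems considered here, the double zero of [1] persists when the multiplier has no atom. Even then the tangent method need not be quadratically convergent. An atom in a non-exceptional problem raises the multiplicity to one of three fractional values, and the limiting ratio of each linearly convergent method is then independent of the coefficients. The finiteness of this list allows the multiplicity to be recovered exactly from the iterates.

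The classification is complete for $q=2$ and for odd $q$. For even $q\ge4$ we have shown that infinitely many multiplicities occur, but have not determined all those of exceptional problems. Several simultaneous constraints, control bounds, contact at the final time and nonlinear dynamics are not covered. The rates are those of the continuous time problem, and we have not estimated how long they persist on a fixed mesh.
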